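# The exact stability threshold of the Adam optimizer under sparse gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adam optimizer depends on step sizes $\gamma_n$, two decay parameters $\alpha$ and $\beta$, and a regularization parameter $\varepsilon$ that is tiny in practice. For RMSprop, Dereich and Jentzen recently obtained error estimates that remain valid at $\varepsilon=0$. We determine when Adam is stable in this limit.

Let $\pi$ be the probability that the sparsest coordinate of the stochastic gradient vanishes. If $\alpha^2>\beta$, then unregularized Adam turns bounded gradient noise into steps with tail index
$$\kappa=\frac{\ln(1/\pi)}{\ln(\alpha/\sqrt\beta)}.$$
We prove that Adam almost surely follows its limiting differential equation if $\sum_n\gamma_n^\kappa<\infty$, and is almost surely unbounded otherwise. For $\gamma_n=n^{-1/2}$ the stable region is exactly $\pi\alpha^2<\beta$. Near a stable equilibrium we determine the order of the error, jointly in $\gamma_n$ and $\varepsilon$, by matching upper and lower bounds. For $\kappa>2$ the usual rate $\gamma_n^{1/2}$ holds uniformly in $\varepsilon$. For $1<\kappa<2$ its constant grows like an explicit power of $1/\varepsilon$, and the rate at $\varepsilon=0$ is $\gamma_n^{1-1/\kappa}$.

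## 1 Introduction

Large neural networks are mostly trained with adaptive stochastic gradient methods, above all with Adam [12]. Its hyperparameters are

- the step sizes $(\gamma_n)_{n\in\mathbb N}$,
- the momentum decay parameter $\alpha$ and the second moment decay parameter $\beta$, and
- the regularization parameter $\varepsilon$, typically $10^{-8}$.

Because $\varepsilon$ is so small, an error estimate is informative only if its constants are controlled as $\varepsilon\downarrow0$. Dereich and Jentzen [6] raise the problem of proving or disproving such estimates, and they prove one for RMSprop ($\alpha=0$). Their main tool bounds the inverse moments of order $p$ of the second moment process. It requires $q+p\ln\beta>0$, where $e^{-q}$ bounds the probability that a coordinate of the stochastic gradient vanishes.

We show that for Adam a condition of this kind, with $\sqrt\beta/\alpha$ in place of $\beta$, is the exact boundary between stability and divergence. The mechanism is as follows. If a coordinate of the gradient vanishes with probability $\pi$, then a gap of $t$ consecutive zeros has probability $\pi^t$. During the gap the momentum shrinks by the factor $\alpha^t$ and the denominator by the factor $\beta^{t/2}$. So the step is multiplied by $(\alpha/\sqrt\beta)^t$. The main work is to prove that these gaps are the only obstruction, and to determine their exact effect on the error.

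### 1.1 The Adam method

Let $d\in\mathbb N$, let $U,U_1,U_2,\dots$ be i.i.d. with values in a measurable space $\mathcal U$, and let $\mathcal F_n=\sigma(U_1,\dots,U_n)$. A measurable map $X\colon\mathbb R^d\times\mathcal U\to\mathbb R^d$ plays the role of the stochastic gradient.

Throughout, $\alpha\in[0,1)$, $\beta\in(0,1)$, $\varepsilon\in[0,1]$ and $\theta_0\in\mathbb R^d$. The sequence $(\gamma_n)$ is non-increasing with values in $(0,1]$, and $\Gamma_n=\sum_{k\le n}\gamma_k\to\infty$. The Adam process is given by $m_0=v_0=0$, $g_n=X(\theta_{n-1},U_n)$ and
$$m_n=\alpha m_{n-1}+(1-\alpha)g_n,\qquad v_n=\beta v_{n-1}+(1-\beta)g_n^2,$$
$$\theta_n=\theta_{n-1}-\gamma_nw_n,\qquad w_n=\frac{m_n/(1-\alpha^n)}{\varepsilon+\sqrt{v_n/(1-\beta^n)}}.$$
All operations act coordinatewise, and $0/0=0$. We write $\pi_i(\theta)=\mathbb P(X^{(i)}(\theta,U)=0)$.

**Definition 1.1.** We call $X$ *regular* if there is $K\ge1$ such that for all $\theta,\theta',u,i$ and all $\eta>0$,
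$$|X^{(i)}(\theta,u)|\le1,\qquad |X(\theta,u)-X(\theta',u)|\le K|\theta-\theta'|,$$
$$\mathbb P\bigl(0<|X^{(i)}(\theta,U)|\le\eta\bigr)\le K\eta,\qquad \pi_i(\theta)\le1-1/K.$$
We call $X$ *locally regular* if for every closed ball $V$ some positive multiple of $X(\Pi_V\theta,u)$ is regular. Here $\Pi_V$ is the projection onto $V$.

For a number $\pi\in(0,1)$ we consider two conditions.

- **(S)** There is $i$ such that $\pi_i(\theta)\ge\pi$ for all $\theta$.
- **(D)** For all $i$ and $\theta$ one has $\pi_i(\theta)\le\pi$.

If the $\pi_i$ do not depend on $\theta$, as for sparse input features, then both hold with $\pi=\max_i\pi_i$. For $\alpha^2>\beta$ we set
$$\kappa=\frac{\ln(1/\pi)}{\ln(\alpha/\sqrt\beta)}.$$
For $\alpha^2\le\beta$ we let $\kappa$ be an arbitrary number in $(1,\infty)$.

The *Adam vector field* of [5] is, in our sign convention,
$$f^{(i)}(\theta)=\mathbb E\left[\frac{(1-\alpha)\sum_{l\ge0}\alpha^l\xi_l}{\varepsilon+\bigl((1-\beta)\sum_{l\ge0}\beta^l\xi_l^2\bigr)^{1/2}}\right],$$
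where $\xi_0,\xi_1,\dots$ are independent copies of $X^{(i)}(\theta,U)$. We shall see that it is well defined under (D) if $\kappa>1$. The deviation of Adam from the equation $\dot\theta=-f(\theta)$ is measured by
$$\Delta_{k,n}=\theta_n-\theta_k+\sum_{j=k+1}^n\gamma_jf(\theta_{j-1}),\qquad \Delta_k^*=\sup\{|\Delta_{j,n}|:k\le j\le n,\ \Gamma_n-\Gamma_j\le1\}.$$

### 1.2 Main results: The stability threshold and the exact order of the error

**Theorem 1.2 (Stability threshold).** *Let $X$ be regular.*

*(i) Assume (S), $\alpha^2>\beta$, $\varepsilon=0$ and $\sum_n\gamma_n^\kappa=\infty$. Then almost surely $\limsup_n|\theta_n-\theta_{n-1}|=\infty$.*

*(ii) Assume (D) and $\sum_n\gamma_n^\kappa<\infty$. Then for every $\varepsilon\in[0,1]$, almost surely $\Delta_k^*\to0$.*

*(iii) In the situation of (ii), let $\mathbb E[X(\theta,U)]=\nabla F(\theta)$ for some $F\colon\mathbb R^d\to[0,\infty)$. Then almost surely*
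$$\liminf_n|\nabla F(\theta_n)|\le\delta:=C_*\,\frac{1-\max\{\alpha,\beta\}}{(1-\pi\alpha/\sqrt\beta)^2},$$
*where $C_*$ depends only on $d,K,\pi$. If moreover $\min\{F,1\}\le C_{\rm Loj}|\nabla F|^2$ and $C_{\rm Loj}\delta^2<1$, then almost surely $\limsup_nF(\theta_n)\le C_{\rm Loj}\delta^2$.*

The theorem involves no stopping time and does not assume bounded iterates. If (S) and (D) both hold, $\varepsilon=0$ and $\gamma_n=\gamma_1n^{-\nu}$ with $\nu\in(0,1]$, it divides the whole $(\alpha,\beta)$-square into two parts. Adam follows its differential equation if
$$\alpha\,\pi^\nu<\sqrt\beta,\tag{1}$$
and it is unbounded otherwise. If $\alpha\pi\ge\sqrt\beta$, then $\kappa\le1$ and no admissible step sizes prevent divergence. If the coordinates of the gradient almost never vanish, then $\pi$ can be taken arbitrarily small, and every pair $(\alpha,\beta)$ satisfies (1).

The next theorem shows how the threshold appears for positive $\varepsilon$.

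**Theorem 1.3 (Exact order of the error).** *Let $X$ be regular. Assume (D), $\alpha^2>\beta$, $\kappa>1$ and $\gamma_n=\gamma_1n^{-\nu}$ with $\nu\in(0,1)$. Let $\mu,L>0$ and $\theta^*\in\mathbb R^d$ satisfy*
$$\langle f(\theta),\theta-\theta^*\rangle\ge\mu|\theta-\theta^*|^2,\qquad|f(\theta)|\le L|\theta-\theta^*|\qquad\text{for }|\theta-\theta^*|\le1.\tag{2}$$
*Let $|\theta_0-\theta^*|\le1/2$, let $\tau=\inf\{n:|\theta_n-\theta^*|>1\}$, and set*
$$e_n=\Biggl(\gamma_n\sum_{t\in\mathbb N_0:\ \pi^t\ge\gamma_n,\ \beta^t\ge\varepsilon^2}\Bigl(\frac{\pi\alpha^2}\beta\Bigr)^t\Biggr)^{1/2}.$$

*(i) For all $n\in\mathbb N$ one has $\mathbb E[|\theta_n-\theta^*|\mathbf 1_{\{\tau\ge n\}}]\le Ce_n$.*

*(ii) Assume also (S), $\kappa\nu>1$ and $\gamma_1\le\bar\gamma$. If $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, then $\mathbb E[|\theta_n-\theta^*|\mathbf 1_{\{\tau\ge n\}}]\ge ce_n$.*

*Here $\bar\gamma>0$ depends only on $d,K,\pi,\alpha,\beta,\mu,L,\nu$. The positive constants $c,C,n_0,\varepsilon_0$ depend only on these and on $\gamma_1$.*

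Up to factors independent of $n$ and $\varepsilon$,
$$e_n\asymp\begin{cases}\gamma_n^{1/2},&\kappa>2,\\[2pt] \gamma_n^{1/2}\bigl(1-\ln\max\{\gamma_n,\varepsilon\}\bigr)^{1/2},&\kappa=2,\\[2pt] \min\bigl\{\gamma_n^{1-1/\kappa},\ \gamma_n^{1/2}\,\varepsilon^{-\ln(\pi\alpha^2/\beta)/\ln(1/\beta)}\bigr\},&1<\kappa<2.\end{cases}$$
For $\alpha^2\le\beta$, the proof gives (i) with $e_n=\gamma_n^{1/2}$. Thus, in this setting, the rate $\gamma_n^{1/2}$ holds with a constant independent of $\varepsilon$ if and only if $\pi\alpha^2<\beta$.

For instance, take $\alpha=0.99$, $\beta=0.95$ and a feature present in two percent of the batches. Then $\kappa\approx1.3$. The choice $\varepsilon=10^{-8}$ gives the same $e_n$ as $\varepsilon=0$ as long as $\gamma_n\ge10^{-6}$.

When the sparsity depends on $\theta$, the threshold decides which equilibria Adam can reach.

**Corollary 1.4 (Selection of limit points).** *Let $X$ be locally regular, $\varepsilon=0$ and $\gamma_n=\gamma_1n^{-\nu}$ with $\nu\in(0,1]$. Put $\bar\pi(\theta)=\max_i\pi_i(\theta)$.*

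*(i) Almost surely, $(\theta_n)$ does not converge to any point $\theta$ with $\alpha\bar\pi(\theta)^\nu>\sqrt\beta$.*

*(ii) Let $\alpha\bar\pi(\theta^*)^\nu<\sqrt\beta$, and let $\langle f(\theta),\theta-\theta^*\rangle>0$ for all $\theta\ne\theta^*$ near $\theta^*$. If $\theta_0$ is close enough to $\theta^*$, then $\mathbb P(\theta_n\to\theta^*)\to1$ as $\gamma_1\to0$.*

### 1.3 Example: A convex problem with rare features

In the following problem the residual error $\delta$ is absent, so the threshold characterizes convergence to the minimizer.

**Theorem 1.5.** *Let $I$ be a random vector in $\{0,1\}^d$ with $\pi=\max_i\mathbb P(I_i=0)\in(0,1)$. Let $D$ be uniform on $[-1,1]^d$ and independent of $I$. Consider the gradient of the Huber loss,*
$$X^{(i)}(\theta,(I,D))=I_i\operatorname{clip}(\theta_i-D_i),\qquad\operatorname{clip}(u)=\max\{-1,\min\{u,1\}\}.$$
*The expected loss has the unique minimizer $0$. For $\varepsilon=0$ and $\gamma_n=\gamma_1n^{-\nu}$ with $\nu\in(0,1]$, almost surely*
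$$\theta_n\to0\quad\text{if }\alpha\pi^\nu<\sqrt\beta,\qquad\limsup_n|\theta_n|=\infty\quad\text{if }\alpha\pi^\nu\ge\sqrt\beta.$$
*Moreover, if $\kappa>1$, then (2) holds with $\theta^*=0$ and with $\mu,L$ independent of $\varepsilon\in[0,1]$.*

### 1.4 Literature review and key novelty

The convergence results for Adam known to us fall into two groups.

- Some assume $\alpha^2<\beta$, a condition that appears in [15] and bounds every normalized step. For the rate $\gamma_n^{1/2}$ and the approximation by the Adam vector field with $\varepsilon>0$, see [5, 7]. Zhang et al. [17] allow $\varepsilon=0$ and find a region of convergence and a region of divergence, without locating the boundary.
- Others allow $\alpha^2\ge\beta$ but use a lower bound on the denominator, so their constants degenerate as $\varepsilon\downarrow0$; see [10, 13].

Momentum with $\alpha^2>\beta$ is used in recent optimizers such as [14]. The loss of the step bound in this regime was noted in [18]. The closest work on the mechanism is Ferbach et al. [8, Appendix L]. They sum the updates between two nonzero gradients and deduce instability for momentum schedules with $\alpha_n\to1$. The non-convergence results in [4, 15] have a different cause, namely a bias of the mean update.

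Heavy tails also arise in plain stochastic gradient descent through multiplicative noise [11], with an index that depends on the step size. Our index $\kappa$ does not. Rates of the type $\gamma_n^{1-1/p}$ are known when the noise itself has infinite variance [16].

To our knowledge, the necessary and sufficient condition in Theorem 1.2 and the two-sided estimate in Theorem 1.3 are new. Our starting point, estimate (3), is an endpoint version of the inverse moment bounds in [6]. We combine it with the Poisson equation method [2] and with standard arguments for limiting differential equations [1].

We do not need the hypothesis $q+3\ln\beta>0$ of [6]. On the other hand, we assume Lipschitz continuity of $X$ and a small-ball bound, and the constants in Theorem 1.3 may depend on $\alpha$ and $\beta$.

### 1.5 Structure of this work

Section 2 contains the tail estimates, and Section 3 solves the Poisson equation. Section 4 bounds the deviation from the differential equation, and Section 5 compares $f$ with $\nabla F$. Section 6 provides the lower bounds. Section 7 proves the main results, and Section 8 treats examples.

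In Sections 2–6 the map $X$ is regular. We write
$$a=1-\alpha,\qquad h=1-\beta,\qquad\varrho=\max\{\alpha,\beta\},\qquad r=\pi^{-1/\kappa}>1.$$
Then $\alpha/\sqrt\beta\le r$, with equality if $\alpha^2>\beta$. The constants $c,C>0$ and $\omega\in(0,1)$ may change from line to line. They may depend on $d,K,\pi,\alpha,\beta,\kappa$ and on auxiliary exponents, but never on $\varepsilon$ or on time. In Sections 2–6 they do not depend on the step sizes.

## 2 Tail estimates for the normalized momentum

This section bounds the Adam step in terms of the length of the most recent run of small gradients. We assume (D).

A *history* is a sequence $x=(x_0,x_1,\dots)$ in $[-1,1]$, with the most recent entry first. Put
$$m(x)=a\sum_l\alpha^lx_l,\qquad v(x)=h\sum_l\beta^lx_l^2,\qquad s(x)=\varepsilon+\sqrt{v(x)},$$
$$W(x)=\frac{m(x)}{s(x)},\qquad Y(x)=1+\frac{a\sum_l\alpha^l|x_l|}{s(x)}.$$
For a block $\xi=(\xi_0,\dots,\xi_{j-1})\in[-1,1]^j$ we write $(\xi,x)$ for the concatenation. The *depth* $T(\xi)$ is the largest $t\in\{0,\dots,j\}$ such that
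$$|\xi_l|\le\beta^{(t-l)/2}\quad\text{for all }l<t.$$
If this condition holds for $t$, it holds for all smaller $t$. Let $t_\varepsilon=\sup\{t\in\mathbb N_0:\beta^t\ge\varepsilon^2\}\in\mathbb N_0\cup\{\infty\}$.

**Lemma 2.1.** *Let $x$ be a history, and let $\xi$ be a block of length $j$ and depth $T$.*

*(a) $Y(\xi,x)\le Cr^T(1+\varrho^{j-T}Y(x))$.*

*(b) $W(\xi,x)-W(\xi,0)=\alpha^jm(x)/s(\xi,x)+O(r^T\varrho^{j-T})$. The first term on the right has modulus at most $Cr^T\varrho^{j-T}Y(x)$.*

*(c) If two histories $x,x'$ differ only in entry $l$, then*
$$|W(x)-W(x')|\le\frac{|x_l-x_l'|}{\max\{|x_l|,|x_l'|\}}\,\bigl(Y(x)+Y(x')\bigr).$$

*(d) If $\alpha^2>\beta$, then $Y(x)\le Cr^{t_\varepsilon}$.*

*Proof.* If $T<j$, maximality gives $l\le T$ with $\beta^l\xi_l^2>\beta^{T+1}$, so $v(\xi,x)\ge h\beta^{T+1}$. If $T=j$, then $v(\xi,x)\ge\beta^Tv(x)$. Since $v(x)\le1$, in both cases $s(\xi,x)\ge c\beta^{T/2}s(x)$. The entries of $x$ therefore contribute at most
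$$C\alpha^j\beta^{-T/2}Y(x)\le Cr^T\varrho^{j-T}Y(x)$$
to $Y(\xi,x)$. The entry $\xi_l$ contributes at most $Cr^l$, because $v(\xi,x)\ge h\beta^l\xi_l^2$. For $T<l<j$ it also contributes at most $C\alpha^l\beta^{-T/2}\le Cr^T\varrho^{l-T}$. This proves (a) and the last claim in (b).

The remainder in (b) equals $-W(\xi,0)\bigl(1-s(\xi,0)/s(\xi,x)\bigr)$. The first factor is $O(r^T)$ by (a). The second lies between $0$ and $\beta^jv(x)/v(\xi,x)\le C\beta^{j-T}$.

For (c), let $|x_l|\ge|x_l'|$. Then
$$W(x)-W(x')=\frac{a\alpha^l(x_l-x_l')}{s(x)}-W(x')\Bigl(1-\frac{s(x')}{s(x)}\Bigr),\qquad\frac{|x_l'|}{|x_l|}\le\frac{s(x')}{s(x)}\le1,$$
and the claim follows.

For (d), let $\varepsilon>0$. Bound the contribution of entry $l$ by $Cr^l$ if $l\le t_\varepsilon$, and by $\alpha^l/\varepsilon\le\alpha^l\beta^{-(t_\varepsilon+1)/2}$ otherwise. ∎

Suppose that a block is generated from its oldest entry to its newest, and that each entry has, given the past, the law of $X^{(i)}(\theta,U)$ for some $\theta$. Successive conditioning gives
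$$\mathbb P(T\ge t)\le\prod_{l=1}^t(\pi+K\beta^{l/2})\le C_0\pi^t,\qquad C_0=\prod_{l\ge1}\Bigl(1+\frac{K\beta^{l/2}}\pi\Bigr).\tag{3}$$
For $0<p<\kappa$ we have $\pi r^p<1$. Hence, for blocks of any length $j$,
$$\mathbb E[r^{pT}]\le C,\qquad\mathbb E\bigl[(r^T\varrho^{j-T})^p\bigr]\le C\omega^j.\tag{4}$$

Let $x_n^{(i)}=(g_n^{(i)},\dots,g_1^{(i)},0,0,\dots)$ and $Y_n=\max_iY(x_n^{(i)})$.

**Lemma 2.2.** *For $0<p<\kappa$, $u>0$ and all $n,j$,*
$$Y_{n+1}\le CY_n,\qquad\mathbb P(Y_n>u)\le Cu^{-\kappa},\qquad\mathbb E[Y_{n+j}^p\mid\mathcal F_n]\le C(1+\omega^jY_n^p).$$

*Proof.* Apply Lemma 2.1(a) to the last gradient, to all $n$ gradients, and to the last $j$ gradients, respectively. For the second claim use (3) and $\pi^t=r^{-\kappa t}$. For the third use (4) conditionally on $\mathcal F_n$. ∎

## 3 The Poisson equation and a martingale decomposition

This section writes Adam as a perturbed Robbins–Monro scheme. We assume (D) and $\kappa>1$. Fix a coordinate $i$, omit it from the notation, and set $P_\theta G(x)=\mathbb E[G(X(\theta,U),x)]$.

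**Proposition 3.1.** *The field $f$ is well defined and continuous, and $|f|\le C$. The series*
$$H_\theta(x)=\sum_{j\ge1}\bigl(P_\theta^jW(x)-P_\theta^jW(0)\bigr)$$
*converges and satisfies $P_\theta(W+H_\theta)=H_\theta+f(\theta)$. Moreover,*
$$|H_\theta(x)|\le CY(x),\qquad|H_\theta(x)-H_{\theta'}(x)|\le CY(x)\min\{1,|\theta-\theta'|\}^{3/4}.\tag{5}$$
*If $\pi_i(\theta)\ge\pi$, then also*
$$|H_\theta(x)|\ge\alpha\pi|W(x)|-C.\tag{6}$$

*Proof.* Lemma 2.1(b) and (4) give
$$|P_\theta^jW(x)-P_\theta^jW(0)|\le C\omega^jY(x).\tag{7}$$
This proves convergence and the first bound in (5).

For an infinite i.i.d. history $\xi$, Lemma 2.1(a), (4) and Fatou's lemma give $\mathbb E[Y(\xi)]\le C$. Hence $f(\theta)=\mathbb E[W(\xi)]=\mathbb E[P_\theta^jW(\xi)]$ is well defined and bounded. By (7), $P_\theta^jW(x)\to f(\theta)$ uniformly in $\theta$. Applying $P_\theta$ to the partial sums of $H_\theta$ and passing to the limit yields the Poisson equation.

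For the continuity, let $M=\max\{|X(\theta,U)|,|X(\theta',U)|\}$. Since $\mathbb P(0<M\le\eta)\le2K\eta$,
$$\mathbb E\Bigl[\frac{|X(\theta,U)-X(\theta',U)|}{M}\Bigr]\le\mathbb E\Bigl[\min\Bigl\{2,\frac{K|\theta-\theta'|}M\Bigr\}\mathbf 1_{\{M>0\}}\Bigr]\le C|\theta-\theta'|^{7/8}.$$
In a block of length $j$, replace $\theta$ by $\theta'$ one entry at a time. When entry $l$ is replaced, both blocks have depth at most $T'$, the depth obtained by setting that entry to zero. The variable $T'$ is independent of the sample used in entry $l$, and $\mathbb P(T'\ge t)\le C_0\pi^{t-1}$. Lemma 2.1(a),(c) therefore gives
$$|P_\theta^jW(x)-P_{\theta'}^jW(x)|\le Cj\,Y(x)\,|\theta-\theta'|^{7/8}.$$
In particular $f$ is a uniform limit of continuous functions. Combining this estimate with (7) through $\min\{A,B\}\le A^{1/7}B^{6/7}$, and summing over $j$, proves the second bound in (5).

Finally, Lemma 2.1(b) and (4) show that
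$$H_\theta(x)=m(x)\sum_{j\ge1}\alpha^j\,\mathbb E\bigl[1/s(\xi_0,\dots,\xi_{j-1},x)\bigr]+O(1)$$
whenever $m(x)\ne0$. All terms of the sum are nonnegative. The first is at least $\alpha\pi/s(x)$, by the contribution of $\{\xi_0=0\}$. This proves (6). ∎

We now apply $W$ and $H$ coordinatewise and define
$$y_n=\gamma_nY_{n-1},\qquad z_n=\theta_n-\gamma_{n+1}H_{\theta_n}(x_n),$$
$$\zeta_n=W(x_n)+H_{\theta_{n-1}}(x_n)-H_{\theta_{n-1}}(x_{n-1})-f(\theta_{n-1}).$$
Note that $y_n$ is $\mathcal F_{n-1}$-measurable.

**Lemma 3.2.** *One has $\mathbb E[\zeta_n\mid\mathcal F_{n-1}]=0$ and*
$$z_n=z_{n-1}-\gamma_nf(\theta_{n-1})-\gamma_n\zeta_n+R_n,\tag{8}$$
*where*
$$\gamma_n|\zeta_n|+|z_{n-1}-\theta_{n-1}|+|z_n-\theta_n|+|\theta_n-\theta_{n-1}|\le Cy_n,$$
$$|R_n|\le C(\gamma_n\varrho^n+\gamma_n-\gamma_{n+1})Y_{n-1}+Cy_n\min\{1,y_n\}^{3/4}.\tag{9}$$

*Proof.* The first claim is the Poisson equation. Identity (8) holds with
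$$R_n=\gamma_n(W(x_n)-w_n)+(\gamma_n-\gamma_{n+1})H_{\theta_n}(x_n)-\gamma_n\bigl(H_{\theta_n}(x_n)-H_{\theta_{n-1}}(x_n)\bigr).$$
In each coordinate, $w_n$ is $W(x_n)$ times a factor in $[\sqrt{1-\beta^n},(1-\alpha^n)^{-1}]$. The bounds now follow from (5) and $Y_n\le CY_{n-1}$. ∎

## 4 Deviation from the limiting differential equation

The moment bounds in Lemma 2.2 hold only below the critical exponent. This section reaches the exponent $\kappa$ itself by truncating the predictable bounds $y_n$ and estimating a high moment of what remains. We assume (D) and $\kappa>1$.

**Proposition 4.1.** *For every $\eta>0$ there is $C_\eta$ such that, whenever $k<n$ and $\Gamma_n-\Gamma_k\le2$,*
$$\mathbb P\Bigl(\max_{k<j\le n}|\Delta_{k,j}|>\eta\Bigr)\le C_\eta\sum_{j=k+1}^n\gamma_j^\kappa.$$
*Consequently, after enlarging $C_\eta$, one has $\mathbb P(\Delta_k^*>\eta)\le C_\eta\sum_{j>k}\gamma_j^\kappa$ for all $k$.*

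*Proof.* Sums and maxima run over $k<j\le n$. Write $\Sigma=\sum_j\gamma_j^\kappa$. Fix $p\in(1,\min\{\kappa,3/2\})$ and an integer $\ell$ with $\ell(p-1)>\kappa$. Put
$$a_j=y_j^p\mathbf 1_{\{y_j\le1\}},\qquad A_j=\sum_{k<l\le j}a_l,\qquad A=A_n.$$

*Step 1. We show that $\mathbb E[A^\ell]\le C\Sigma$.* By Lemma 2.2 and the monotonicity of the step sizes,
$$\mathbb E[A-A_{j-1}\mid\mathcal F_{j-1}]\le C(\gamma_{k+1}^{p-1}+y_j^p).$$
As in Garsia's lemma [9], we use
$$A^\ell\le\ell\sum_ja_jA_j^{\ell-1}=\ell\sum_j(A_j^{\ell-1}-A_{j-1}^{\ell-1})(A-A_{j-1}).$$
The first factor in the last sum is $\mathcal F_{j-1}$-measurable, and it vanishes unless $y_j^p=a_j$. Hence
$$\mathbb E[A^\ell]\le C\,\mathbb E\bigl[A^{\ell-1}(\gamma_{k+1}^{p-1}+\max_ja_j)\bigr].$$
Since $A$ is bounded, Hölder's inequality gives $\mathbb E[A^\ell]\le C\gamma_{k+1}^{\ell(p-1)}+C\sum_j\mathbb E[a_j^\ell]$. The tail bound in Lemma 2.2 gives $\mathbb E[a_j^\ell]\le C\gamma_j^\kappa$, because $p\ell>\kappa$.

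*Step 2. We bound the terms of $\Delta_{k,j}$.* By (8),
$$\Delta_{k,j}=(\theta_j-z_j)-(\theta_k-z_k)-\sum_{k<l\le j}\gamma_l\zeta_l+\sum_{k<l\le j}R_l.$$
For each $u>0$ we have $\mathbb P(\max_jy_j>u)\le Cu^{-\kappa}\Sigma$. This controls the first two terms and allows us to work on $\{\max_jy_j\le1\}$.

On this event the third term agrees with the martingale with increments $\gamma_l\zeta_l\mathbf 1_{\{y_l\le1\}}$, whose quadratic variation is at most $CA$. By the Burkholder–Davis–Gundy inequality and Step 1, its maximum has $2\ell$-th moment at most $C\Sigma$. On the same event the second terms in (9) sum to at most $CA$. Markov's inequality handles both.

The first terms in (9) sum to $\sum_jc_jY_{j-1}$, with deterministic $c_j\ge0$ of total $\bar c\le C\gamma_{k+1}$. Since $\mathbb E[(Y_j-u)_+]\le Cu^{1-\kappa}$,
$$\mathbb P\Bigl(\sum_jc_jY_{j-1}>2u\Bigr)\le\frac1u\sum_jc_j\,\mathbb E[(Y_{j-1}-u/\bar c)_+]\le C(\bar c/u)^\kappa.$$
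This proves the first claim.

For the second, divide the times after $k$ into consecutive windows on which $\Gamma$ increases by an amount in $[1,2]$. Every interval in the definition of $\Delta_k^*$ lies in two adjacent windows, and $\Delta$ is additive. A union bound finishes the proof. ∎

We also record a standard deterministic fact.

**Lemma 4.2.** *Let $\Phi\colon\mathbb R^d\to[0,\infty)$ have a bounded and Lipschitz continuous gradient. Let $b,c_1>0$ and $u_1+4b\le u_2\le\infty$, and assume that $\langle\nabla\Phi,f\rangle\ge c_1$ on $\{u_1\le\Phi\le u_2\}$. There is $\eta>0$, depending only on $\Phi,b,c_1$ and a bound for $|f|$, with the following property. If $\gamma_{k+1}\le\eta$, $\Delta_k^*\le\eta$ and $\Phi(\theta_k)\le u_2-2b$, then*
$$\sup_{n\ge k}\Phi(\theta_n)\le u_2-b,\qquad\limsup_n\Phi(\theta_n)\le u_1+3b.$$

*Proof.* Take $\eta=\lambda^2$ with $\lambda$ small. Divide the times after $k$ into windows on which $\Gamma$ increases by an amount in $[\lambda,2\lambda]$. In such a window $[j,n]$ the iterates move by $O(\lambda)$, so $\Phi$ varies by at most $b$. Taylor's formula gives
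$$\Phi(\theta_n)-\Phi(\theta_j)\le-\sum_{l=j+1}^n\gamma_l\langle\nabla\Phi,f\rangle(\theta_{l-1})+O(\lambda^2).\tag{10}$$
If $\Phi(\theta_j)\in[u_1+b,u_2-b]$, then $\Phi$ drops by at least $c_1\lambda/2$ over the window. If $\Phi(\theta_j)<u_1+b$, then $\Phi(\theta_n)\le u_1+2b$. Both claims follow by induction over the windows. ∎

## 5 Estimates for the memory error

This section compares $f$ with the mean gradient. The dependence on $\alpha$ and $\beta$ is tracked explicitly.

**Proposition 5.1.** *Assume (D) and $\kappa>1$. Then*
$$f^{(i)}(\theta)=\mu_i(\theta)\,\mathbb E[X^{(i)}(\theta,U)]+b_i(\theta),\qquad\tfrac12\le\mu_i\le C,\qquad|b|\le\delta/2,$$
*with $\delta$ as in Theorem 1.2.*

*Proof.* Fix $i$ and $\theta$. Let $\xi$ be an i.i.d. history and $v=v(\xi)$. Let $v^{[j]}$ be the value of $v$ after $\xi_j$ is replaced by $1$. Then $v^{[j]}$ is independent of $\xi_j$, and
$$\max\{v,h\beta^j\}\le v^{[j]}\le\min\{1,v+h\beta^j\},\qquad\xi_j^2/v\le1/v^{[j]}.$$
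Set $\mu_i=a\sum_j\alpha^j\,\mathbb E[1/(\varepsilon+\sqrt{v^{[j]}})]\ge1/2$. We have
$$\Bigl|\frac{\xi_j}{\varepsilon+\sqrt v}-\frac{\xi_j}{\varepsilon+\sqrt{v^{[j]}}}\Bigr|\le\frac{|\xi_j|}{\sqrt v}\Bigl(1-\frac v{v^{[j]}}\Bigr)\le h\beta^j(v^{[j]})^{-3/2},$$
and therefore
$$|b_i|\le ah\sum_j(\alpha\beta)^j\,\mathbb E[(v^{[j]})^{-3/2}].\tag{11}$$
The event $\{v\le h\beta^t\}$ forces depth at least $t$, so by (3) it has probability at most $C_0\pi^t$. For $q>0$ this gives
$$\mathbb E[(v^{[j]})^{-q}]\le\frac{C_0}{\pi h^q}\sum_{t=0}^j(\pi\beta^{-q})^t.\tag{12}$$
The same bound with $j=\infty$ holds for $\mathbb E[v^{-q}]$. Taking $q=1/2$ and using $\pi\alpha<\sqrt\beta$ shows that $\mu_i\le C$.

Let $\beta_0=\sqrt\pi$. In the rest of the proof, $C'$ depends only on $K$ and $\pi$.

If $\beta\le\beta_0$, then $C_0$ and $1/h$ are at most $C'$. By (11) and (12),
$$|b_i|\le C'ah\sum_j(j+1)\bigl(\beta_0^j+(\pi\alpha/\sqrt\beta)^j\bigr)\le\frac{C'\min\{a,h\}}{(1-\pi\alpha/\sqrt\beta)^2}.$$

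If $\beta>\beta_0$, then the power series
$$\sum_kc_kz^k=\frac{h(1-\beta_0z)}{(1-\beta_0)(1-\beta z)}$$
has nonnegative coefficients with sum one. Moreover $v=\sum_kc_k\,(1-\beta_0)\sum_l\beta_0^l\xi_{k+l}^2$. By Jensen's inequality, $\mathbb E[v^{-3/2}]$ is at most its value for $\beta=\beta_0$. That value is at most $C'$, since $\pi\beta_0^{-3/2}<1$. Now (11) gives $|b_i|\le C'ah/(1-\alpha\beta)\le C'\min\{a,h\}$. ∎

## 6 Lower bounds from long gaps

This section shows that long gaps, entered with substantial momentum, occur as often as (3) permits. We assume (S) and $\alpha^2>\beta$, and we work in the coordinate given by (S).

Add an independent uniform variable to each $U_n$. Then there are events $Z_n\in\mathcal F_n$ with $Z_n\subseteq\{g_n=0\}$ and $\mathbb P(Z_n\mid\mathcal F_{n-1})=\pi$. Let $\eta_0=1/(2K^2)$ and $B_n=\{|g_n|>\eta_0\}$. Regularity gives $\mathbb P(B_n\mid\mathcal F_{n-1})\ge1/(2K)$. Fix $k_0$ with $\alpha^{k_0}\le a\eta_0/2$.

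Let $E_{j,t}$ be the event that the pattern
$$\underbrace{Z\cdots Z}_{k_0}\ B\ \underbrace{Z\cdots Z}_t\ B$$
occurs at consecutive times and ends at time $j$. On $E_{j,t}$ the momentum at the time of the first $B$ has modulus at least $a\eta_0/2$. Hence $|m_{j-1}|\ge\alpha^ta\eta_0/2$ and $v_{j-1}\le\beta^t$. It follows that
$$|W(x_{j-1})|\ge cr^t\quad\text{on }E_{j,t},\text{ if }t\le t_\varepsilon.\tag{13}$$

**Lemma 6.1.** *Let $k\in\mathbb N_0$. Consider finitely many numbers $c_{j,t}\in(0,c^*]$, indexed by pairs with $j-t-k_0-1>k$. Put $S=\sum c_{j,t}\mathbf 1_{E_{j,t}}$ and $\mathfrak m=\sum c_{j,t}\pi^t$. Then*
$$\mathbb P(S\ge c\,\mathfrak m\mid\mathcal F_k)\ge\frac{c\,\mathfrak m}{\mathfrak m+c^*}.$$

*Proof.* All probabilities are conditional on $\mathcal F_k$. We have $c\pi^t\le\mathbb P(E_{j,t})\le\pi^t$, so $\mathbb E[S]\ge c\,\mathfrak m$. For fixed $j$ the events $E_{j,t}$ are disjoint. For $j<j'$ the events $E_{j,t}$ and $E_{j',t'}$ can both occur only if the final run of $t'$ zeros begins after time $j$. In that case their intersection has probability at most $\pi^t\pi^{t'}$. Thus $\mathbb E[S^2]\le c^*\mathfrak m+\mathfrak m^2$, and the Paley–Zygmund inequality applies. ∎

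## 7 Combining the estimates

This section proves the three general results of the introduction.

*Proof of Theorem 1.2.* (i) By (13) and $|w_n|\ge\sqrt h\,|W(x_n)|$, we have $|\theta_{j-1}-\theta_{j-2}|\ge c\gamma_jr^t$ on $E_{j,t}$. Fix $R\in\mathbb N$, and let $t_j$ be the least $t\in\mathbb N_0$ with $c\gamma_jr^t\ge R$. Then $\pi^{t_j}\ge c_R\gamma_j^\kappa$, so $\sum_j\pi^{t_j}=\infty$.

Given $k$, the indices $j$ with $j-t_j-k_0-1\le k$ contribute only a finite amount to this sum. Apply Lemma 6.1 with $c_{j,t_j}=1$ to enough of the other indices that $\mathfrak m\ge1$. It shows that the event $\mathcal A_R$ that some step has length at least $R$ satisfies $\mathbb P(\mathcal A_R\mid\mathcal F_k)\ge c$ for every $k$. Lévy's zero-one law gives $\mathbb P(\mathcal A_R)=1$. Since $R$ is arbitrary, (i) follows.

(ii) As $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^\kappa<\infty$, we have $\kappa>1$. By Proposition 4.1, $\Delta_k^*\to0$ in probability. The sequence is non-increasing, so the convergence is almost sure.

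(iii) The gradient $\nabla F$ is bounded and Lipschitz continuous. Proposition 5.1 gives
$$\langle\nabla F,f\rangle\ge\tfrac12|\nabla F|\,(|\nabla F|-\delta).$$
If $\liminf_n|\nabla F(\theta_n)|>\delta$, then (10) with $\Phi=F$ and small $\lambda$ gives $F(\theta_n)\to-\infty$, which is impossible. Under the additional hypotheses, $\langle\nabla F,f\rangle$ is bounded away from zero on $\{F\ge u_1\}$ for each $u_1>C_{\rm Loj}\delta^2$. Lemma 4.2 with $u_2=\infty$ proves the last claim. ∎

*Proof of Theorem 1.3.* Let $\theta^*=0$. Constants may now depend on the quantities listed in the theorem. Fix $p\in(1,\min\{\kappa,3/2\})$ and $n$, and write $\gamma=\gamma_n$ and $e=e_n$. For $u\in(0,1]$ let
$$\sigma^2(u)=\sum_{t\le t_\varepsilon,\ \pi^t\ge u}(\pi r^2)^t,$$
so that $e^2=\gamma\sigma^2(\gamma)$. Since $\pi r^2\le\pi^{1-2/p}$, summing geometric series gives
$$\gamma^{1/2}\le e\le C\gamma^{1-1/p},\qquad\sigma^2(\gamma)\le C\lambda^{1-2/p}\sigma^2(\gamma/\lambda)\quad\text{for }\lambda\in[\gamma,1].\tag{14}$$

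*Step 1. Moment bounds.* Let $\psi(u)=\min\{u^2,u^p\}$. We claim that for $n/2<j\le n$,
$$\mathbb E[\psi(y_j/e)]\le C\gamma,\qquad\mathbb E[\min\{y_j^{7/4},y_j^p\}]\le C\gamma e^p.\tag{15}$$
By Lemma 2.1(a),(d) and (3), the first expectation is at most $C\sum_{t\le t_\varepsilon}\pi^t\psi(\gamma r^t/e)$. The terms with $\pi^t\ge\gamma$ sum to at most $\gamma^2\sigma^2(\gamma)/e^2=\gamma$. If there are further terms, let $t'$ be the largest index with $\pi^{t'}\ge\gamma$. Then $e\ge\gamma r^{t'}$, so these terms sum to at most $\sum_{t>t'}\pi^tr^{p(t-t')}\le C\gamma$.

In the second expectation, the part on $\{y_j>e\}$ is at most $e^p\,\mathbb E[\psi(y_j/e)]$. By Hölder's inequality, the rest is at most
$$\mathbb E[y_j]^{1/4}\,\mathbb E[y_j^2\mathbf 1_{\{y_j\le e\}}]^{3/4}\le C\gamma e^{3/2}\le C\gamma e^p.$$
This proves (15).

For our step sizes, $\gamma_j\varrho^j+\gamma_j-\gamma_{j+1}\le C\gamma_j^2$. Since $\gamma_j\le\min\{1,y_j\}$, estimate (9) reduces to
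$$|R_j|\le Cy_j\min\{1,y_j\}^{3/4}.\tag{16}$$

*Step 2. The upper bound.* Let $\Phi(z)=(1+|z|^2/e^2)^{p/2}-1$. This function is radial and convex, and it is comparable to $\psi(|z|/e)$. Bounding its Hessian gives
$$|\nabla\Phi(z)|\le Ce^{-p}|z|^{p-1},\qquad|\nabla\Phi(z+u)-\nabla\Phi(z)|\le Ce^{-1}\min\{|u|/e,(|u|/e)^{p-1}\}.$$
On $\{\tau\ge j\}$ we have $|\theta_{j-1}|\le1$. By (2) and convexity,
$$\langle\nabla\Phi(\theta_{j-1}),f(\theta_{j-1})\rangle\ge\mu\Phi(\theta_{j-1})\ge c\Phi(z_{j-1})-C\psi(y_j/e).$$
Expand $\Phi(z_j)$ at $z_{j-1}$ using (8). The Taylor remainder is $O(\psi(y_j/e))$. So is the cost of replacing $\nabla\Phi(z_{j-1})$ by $\nabla\Phi(\theta_{j-1})$ in the drift term, because $\gamma_j|f|\le Cy_j$. Using (16) and $|z_{j-1}|\le1+Cy_j$, we obtain on $\{\tau\ge j\}$, with $c\le1$,
$$\mathbb E[\Phi(z_j)\mid\mathcal F_{j-1}]\le(1-c\gamma_j)\Phi(z_{j-1})+C\psi(y_j/e)+Ce^{-p}\min\{y_j^{7/4},y_j^p\}.\tag{17}$$

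By (15), the numbers $u_j=\mathbb E[\Phi(z_j)\mathbf 1_{\{\tau\ge j\}}]$ satisfy $u_j\le(1-c\gamma)u_{j-1}+C\gamma$ for $n/2<j\le n$. Also $u_{\lfloor n/2\rfloor}\le Ce^{-p}\le C\gamma^{-p/2}$. Since $n\gamma=\gamma_1n^{1-\nu}$, iteration gives $u_j\le C$ for $3n/4\le j\le n$. As $\mathbb E|z_j-\theta_j|\le C\gamma$, we conclude that
$$\mathbb E[|\theta_j|\mathbf 1_{\{\tau\ge j\}}]\le Ce\qquad\text{for }3n/4\le j\le n.\tag{18}$$
This proves (i). For $\alpha^2\le\beta$ the same argument applies with $\kappa=3$ and with $t_\varepsilon$ replaced by $\infty$, in which case $e\asymp\gamma^{1/2}$.

*Step 3. Exits are rare.* Assume now the hypotheses of (ii). Proposition 4.1 and Lemma 4.2, applied to the function $\sqrt{1+|\theta|^2}$, show that $\mathbb P(\tau=\infty)\ge1/2$ if $\bar\gamma$ is small.

Fix a small $\lambda\in(0,1)$, and put $N=\lfloor\lambda/\gamma\rfloor$ and $k=n-N$. The constants $c,C$ below do not depend on $\lambda$, and $n$ is taken large in terms of $\lambda$. In particular $k\ge3n/4$. Summing (17) from $k+1$ to $n\wedge\tau$ gives
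$$\mathbb E[|z_{n\wedge\tau}|^p\mathbf 1_{\{\tau>k\}}]\le Ce^p.$$
At the exit time, $|z_\tau|\ge1/2$ or $y_\tau\ge c$. Together with (15) and Hölder's inequality this yields
$$\mathbb P(k<\tau<n)\le Ce^p,\qquad\mathbb E[|z_\tau|\mathbf 1_{\{k<\tau<n\}}]\le Ce^p.\tag{19}$$

*Step 4. The martingale is large.* Let $i$ be the coordinate in (S). On $B_j$ one has $Y(x_j^{(i)})\le C$. Hence (5), (6) and (13) provide a constant $t_0$ such that
$$|\zeta_j^{(i)}|\ge cr^t\quad\text{on }E_{j,t},\text{ for }t_0\le t\le t_\varepsilon.$$
Let $t_N$ be the largest index in the sum $\sigma^2(1/N)$. If $\varepsilon\le\varepsilon_0:=\beta^{t_0/2}$ and $n$ is large, then $t_0\le t_N\le C\ln N$.

Apply Lemma 6.1 with $c_{j,t}=r^{2t}$ for $k+N/2<j\le n$ and $t_0\le t\le t_N$. Here $\mathfrak m\asymp N\sigma^2(1/N)$. Moreover $c^*=r^{2t_N}\le C\mathfrak m$, since $N\pi^{t_N}\ge1$. By (14), with conditional probability at least $c$ given $\mathcal F_k$,
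$$\sum_{j=k+1}^n\gamma_j^2|\zeta_j^{(i)}|^2\ge c\gamma^2N\sigma^2(1/N)\ge c\lambda^{2/p}e^2.$$

Let $M=\sum_{j=k+1}^n\gamma_j\zeta_j\mathbf 1_{\{\tau\ge j\}}$. By Step 3, the quadratic variation $Q$ of its $i$-th coordinate exceeds $c\lambda^{2/p}e^2$ with probability at least $c$, for large $n$. Burkholder's weak-type inequality [3] states that $u\,\mathbb P(\sqrt Q>u)\le3\,\mathbb E|M^{(i)}|$ for all $u>0$. Therefore $\mathbb E|M|\ge c\lambda^{1/p}e$.

*Step 5. The lower bound.* By Jensen's inequality, $|z_k|\le\mathbb E[|z_k-M|\mid\mathcal F_k]$. Hence $\mathbb E[|z_k-M|\mathbf 1_{\{\tau>k\}}]\ge\frac12\mathbb E|M|$.

Sum (8) from $k+1$ to $n\wedge\tau$. By (2) and (18), the drift terms have total $L^1$-norm at most $C\lambda e$. By (15) and (16), the remainders have total $L^1$-norm at most $Ce^p$. Using (19), we arrive at
$$\mathbb E[|\theta_n|\mathbf 1_{\{\tau\ge n\}}]\ge c\lambda^{1/p}e-C\lambda e-Ce^p-C\gamma.$$
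As $p>1$, we can fix $\lambda$ so that the first term is at least twice the second. By (14), the last two terms are $o(e)$ as $n\to\infty$, uniformly in $\varepsilon$. This proves (ii). ∎

*Proof of Corollary 1.4.* At $\varepsilon=0$, multiplying $X$ by a positive constant changes neither the process nor $f$. For regular $X$, the inclusion $\{X^{(i)}(\theta,U)=0\}\subseteq\{|X^{(i)}(\theta',U)|\le K|\theta-\theta'|\}$ gives $\pi_i(\theta)\le\pi_i(\theta')+K^2|\theta-\theta'|$. So each $\pi_i$ is continuous.

(i) Cover the set in question by the interiors of countably many closed balls $V$, on each of which some $\pi_i$ is at least a number $\pi$ with $\alpha\pi^\nu>\sqrt\beta$. Suppose that $\theta_n$ converges to an interior point of $V$. Then there are $k\in\mathbb N$ and a centred ball $V'\supseteq V$ of integer radius such that the path stays in $V'$, and stays in $V$ from time $k$ on.

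Consider the process that uses $X(\Pi_{V'}\cdot,\cdot)$ for the first $k$ steps and $X(\Pi_V\cdot,\cdot)$ afterwards. Section 6 uses only the bound on all gradients and the conditional probabilities after time $k$. The proof of Theorem 1.2(i) therefore shows that this process is almost surely unbounded. On the event just described it coincides with $(\theta_n)$, so that event is null. A countable union proves (i).

(ii) Choose a closed ball $V$ around $\theta^*$ on which the sign condition holds and $\bar\pi\le\pi$, where $\pi\in(0,1)$ satisfies $\alpha\pi^\nu<\sqrt\beta$. Then $\kappa\nu>1$, or $\kappa$ can be so chosen. Replace $X$ by $X(\Pi_V\cdot,\cdot)$, which leaves $f$ unchanged on $V$.

Apply Proposition 4.1 and Lemma 4.2 with $\Phi(\theta)=\sqrt{1+|\theta-\theta^*|^2}$. For $\theta_0$ near $\theta^*$, the modified process stays in a smaller concentric ball with probability $1-O(\gamma_1^\kappa)$. It then equals the original process. Since $\Delta_k^*\to0$, further applications of Lemma 4.2 with $u_1\downarrow1$ and $b\downarrow0$ show that it converges to $\theta^*$. ∎

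## 8 Examples

We first prove Theorem 1.5 and then give three standard models that satisfy Definition 1.1.

*Proof of Theorem 1.5.* The map $X$ is regular, and $\pi_i=\mathbb P(I_i=0)$ does not depend on $\theta$. So (S) and (D) hold. If $\alpha\pi^\nu\ge\sqrt\beta$, then $\alpha^2>\beta$ and $\kappa\nu\le1$, and Theorem 1.2(i) applies.

Now let $\kappa>1$. For an odd non-decreasing function $\chi$ and $\theta_i\ge0$,
$$\mathbb E[\chi(\operatorname{clip}(\theta_i-D_i))]=\frac12\int_{|1-\theta_i|}^{1+\theta_i}\chi(\operatorname{clip}u)\,du\in\Bigl[\frac12,1\Bigr]\cdot\chi(1)\operatorname{clip}(\theta_i).$$
Indeed, the interval has length $2\operatorname{clip}(\theta_i)$, and its upper half lies in $[1,\infty)$. The case $\theta_i\le0$ is symmetric. Taking $\chi(u)=u$ identifies $0$ as the unique minimizer.

In the $j$-th term of $f^{(i)}$, condition on all $\xi_l$ with $l\ne j$ and take
$$\chi(u)=\frac u{\varepsilon+\bigl(h\beta^ju^2+h\sum_{l\ne j}\beta^l\xi_l^2\bigr)^{1/2}}.$$
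This gives
$$f^{(i)}(\theta)\in\bigl[\tfrac12,1\bigr]\cdot(1-\pi_i)\,\mu_i(\theta)\operatorname{clip}(\theta_i),$$
with $\mu_i\in[1/2,C]$ from Proposition 5.1. Thus (2) holds uniformly in $\varepsilon$.

Moreover, for $\Phi(\theta)=\sqrt{1+|\theta|^2}$ the function $\langle\nabla\Phi,f\rangle$ is bounded away from zero outside every neighbourhood of $0$. If $\alpha\pi^\nu<\sqrt\beta$, then Theorem 1.2(ii) and Lemma 4.2 give $\theta_n\to0$ almost surely. ∎

**Example 8.1 (Regression with sparse features).** Let $A$ be a random vector with $|A_i|\in\{0\}\cup[c_0,1]$ and $\mathbb P(A_i=0)<1$ for all $i$, where $c_0>0$. Let $D$ be a real response.

(a) Suppose that $D$ has a uniformly bounded conditional density given $A$. Then the Huber gradient $X=A\operatorname{clip}(\langle A,\theta\rangle-D)$ is regular, and $\pi_i=\mathbb P(A_i=0)$. The small-ball bound follows by conditioning on $A$.

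(b) Suppose in addition that $D$ is bounded. Then the least squares gradient for a batch of $M$ independent samples is locally regular, and $\pi_i=\mathbb P(A_i=0)^M$. To see this, condition on everything except the response of one sample whose $i$-th feature is nonzero. In this model $\kappa$ is proportional to the batch size.

(c) For $D\in\{-1,1\}$, the logistic gradient $X=-DA/(1+\exp(D\langle A,\theta\rangle))$ is locally regular, and $\pi_i=\mathbb P(A_i=0)$. On bounded sets its nonzero coordinates are bounded away from zero. This covers sampling from a finite data set.

## References

[1] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer, 1999.

[2] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[3] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1 (1973), 19–42.

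[4] S. Dereich, T. Do, A. Jentzen, P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675.

[5] S. Dereich, A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078.

[6] S. Dereich, A. Jentzen. Convergence rates for the RMSprop optimizer with full control of the hyperparameters. arXiv:2608.30382.

[7] S. Dereich, A. Jentzen, S. Kassing. ODE approximation for the Adam algorithm: general and overparametrized setting. Preprint, 2025.

[8] D. Ferbach, C. Paquette, G. Gidel, K. Everett, E. Paquette. Logarithmic-time schedules for scaling language models with momentum. arXiv:2602.05298.

[9] A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

[10] Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459.

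[11] M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.

[12] D. P. Kingma, J. Ba. Adam: a method for stochastic optimization. arXiv:1412.6980.

[13] H. Li, A. Rakhlin, A. Jadbabaie. Convergence of Adam under relaxed assumptions. arXiv:2304.13972.

[14] M. Pagliardini, P. Ablin, D. Grangier. The AdEMAMix optimizer: better, faster, older. arXiv:2409.03137.

[15] S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. arXiv:1904.09237.

[16] H. Wang, M. Gürbüzbalaban, L. Zhu, U. Şimşekli, M. A. Erdogdu. Convergence rates of stochastic gradient descent under infinite noise variance. NeurIPS, 2021.

[17] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092.

[18] L. Ziyin, Z. T. Wang, M. Ueda. LaProp: separating momentum and adaptivity in Adam. arXiv:2002.04839.
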